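\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathcal C}
\newcommand{\nm}[1]{\Vert #1\Vert_\infty}

\title{On Sontag's Formula for Retarded Control-Affine Systems when Strict Dissipation Holds Only at Peak Histories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sontag's formula is studied for retarded control-affine systems with actuator disturbance. We start from a control Lyapunov--Krasovskii functional whose derivative has an upper bound affine in the input. As the input coefficient tends to zero, the drift term is required to become nonpositive, and to become negative only at peak histories, whose present value is their largest one. Both requirements are uniform on bounded sets away from the origin. A control Lyapunov--Razumikhin function with the same uniformity can be used instead. An explicit correction turns either object into a coercive functional for which Sontag's formula is locally Lipschitz at every nonzero history. This gives a locally Lipschitz input-to-state practical stabilizer with any prescribed gain and positive offset, and with a transient bound independent of both. Under the small control property the offset can be zero, with a feedback that may be only continuous at the origin. If bounded controls suffice near the origin, one adaptive gain steers the state to the origin under every bounded disturbance. The hypotheses of Pepe's 2012 theorem imply our basic hypothesis and this last condition. A planar example shows that uniformity cannot be omitted.
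\end{abstract}

\section{Introduction}

For finite-dimensional control-affine systems, a smooth control Lyapunov function yields a stabilizer \cite{Artstein}. The stabilizer is given by Sontag's formula \cite{SontagU}, and a damping term makes the closed loop input-to-state stable with respect to actuator disturbances \cite{SontagISS}.

For retarded systems, Jankovic \cite{Jankovic} observed that the formula may be discontinuous and unbounded when applied to a control Lyapunov--Razumikhin function, and used domination redesign instead. In \cite{Ren} the formula is considered under a Halanay-type inequality, without disturbances. Karafyllis and Jiang \cite{KJ} characterized robust stabilizability by control Lyapunov--Krasovskii functionals, for disturbances that preserve the equilibrium. The damping redesign was extended to retarded systems in \cite{Pepe09}.

The work closest to the present one is that of Pepe \cite{Pepe12}. There the formula is applied to an invariantly differentiable functional, and is modified near the set where the input coefficient vanishes. The result is a locally Lipschitz input-to-state practical stabilizer. Related designs exist for neutral systems \cite{Pepe16} and for digital controllers \cite{DiF}. The theorem of \cite{Pepe12} has three limitations. The dissipation rate must dominate a function of the whole functional. The ratio of the drift term to the input coefficient must be bounded above wherever that coefficient is small. Finally, only a neighborhood of the origin is guaranteed to be reached, and its size depends on the disturbance bound.

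The first limitation is related to a known difficulty. It was asked in \cite{CPMC} whether point-wise dissipation, involving only the present value of the solution, implies input-to-state stability. A candidate counterexample is given in \cite{DIP}. Positive results require, for instance, growth restrictions \cite{CKPW}, or that the same functional also certify uniform global stability \cite{MWCB}.

In this paper we show that, for feedback design, much less than point-wise dissipation is needed, and no growth restriction. Strict dissipation is required only at peak histories, uniformly in the sense of Hypothesis \ref{hyp}. We correct the functional so that Sontag's formula needs no modification away from the zero history (Theorem \ref{thW}). The same correction handles Razumikhin functions. Theorem \ref{thmain} then assigns the gain and a positive offset at will. It removes the offset under the small control property, and it gives exact asymptotic rejection of bounded disturbances when bounded controls suffice near the origin. Theorem \ref{thneg} shows that some uniformity is indispensable: if the ratio condition of \cite{Pepe12} is simply deleted, there may be an initial state from which no input prevents finite escape.

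Several ingredients are borrowed. Weighted maxima of the history are used to build coercive functionals in \cite[Lemma 6.7]{KJbook}, \cite{CKPW} and \cite{LCK}. Combining the running maximum with the present value to obtain a differentiable functional is an idea from path-dependent Hamilton--Jacobi theory \cite{Zhou}. The saturated robustifying term and its adaptive version follow \cite{CL81}, \cite{CL83}. What we believe to be new is the corrected functional, the stabilization results under Hypothesis \ref{hyp}, and the counterexample.

\medskip
{\bf Notations}

\noindent We write $\R^+=[0,\infty)$, $s^+=\max\{s,0\}$, $|\cdot|$ for the Euclidean norm and $\nm{\cdot}$ for the essential supremum norm. Given $\Delta>0$, $\CC$ is the space of continuous maps $[-\Delta,0]\to\R^n$, and $x_t(\tau)=x(t+\tau)$. The signal $d_{[0,t)}$ equals $d$ on $[0,t)$ and zero elsewhere. A {\it shell} is a set $\{\phi\in\CC: r_1\le\nm{\phi}\le r_2\}$ with $0<r_1\le r_2<\infty$. A map on $\CC$ is {\it regular} if it is locally Lipschitz and bounded on bounded sets. The class $\mathcal P$ consists of the continuous positive definite functions on $\R^+$, and $\mathcal K_\infty$, $\mathcal{KL}$ are the usual comparison classes.

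\section{Preliminaries}

We consider the system
\begin{equation}\label{sys}
\dot x(t)=f(x_t)+g(x_t)\,(u(t)+d(t)),\qquad x_0\in\CC,
\end{equation}
where $f:\CC\to\R^n$ and $g:\CC\to\R^{n\times m}$ are regular. The control $u$ and the disturbance $d$ are measurable and locally essentially bounded. Solutions are meant in the sense of Carath\'eodory. Under a continuous feedback they exist locally, and under a locally Lipschitz one they are unique \cite[Ch.~2]{Hale}.

For $w\in\R^n$ and $0<h<\Delta$, let $\phi_{h,w}(\tau)$ equal $\phi(\tau+h)$ on $[-\Delta,-h]$ and $\phi(0)+(\tau+h)w$ on $[-h,0]$. Driver's derivative of $V:\CC\to\R$ is
\[
D^+V(\phi,w)=\limsup_{h\to0^+}\frac{V(\phi_{h,w})-V(\phi)}{h}.
\]

\begin{definition}
Regular maps $V:\CC\to\R^+$, $a:\CC\to\R$, $b:\CC\to\R^{1\times m}$ form an {\it admissible triple} if
\[
D^+V(\phi,f(\phi)+g(\phi)u)\le a(\phi)+b(\phi)u\qquad\text{for all }\phi\in\CC,\ u\in\R^m .
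\]
\end{definition}

The invariantly differentiable functionals used in \cite{Pepe12}, with the maps $a,b$ defined there, form admissible triples, and equality holds for them. Note that $V(0)=0$ forces $b(0)=0$, because then $a(0)+b(0)u\ge0$ for every $u$.

\begin{lemma}\label{lemint}
Let $(V,a,b)$ be admissible and let $x$ solve (\ref{sys}) on $[0,T]$. Then, for $0\le t_1\le t_2\le T$,
\[
V(x_{t_2})-V(x_{t_1})\le\int_{t_1}^{t_2}\big[a(x_t)+b(x_t)(u(t)+d(t))\big]\,dt .
\]
\end{lemma}
\begin{IEEEproof}
If $x_0$ is Lipschitz, so are $t\mapsto x_t$ and $t\mapsto V(x_t)$. For almost every $t$ we have $\nm{x_{t+h}-(x_t)_{h,\dot x(t)}}=o(h)$. Hence $\frac{d}{dt}V(x_t)=D^+V(x_t,\dot x(t))$ almost everywhere, and we integrate.

In general, keep the signal $u+d$ fixed and approximate $x_0$ by Lipschitz functions. The maps $f,g$ are Lipschitz in a neighborhood of the compact set $\{x_t:0\le t\le T\}$. By Gronwall's lemma the approximating solutions eventually exist on $[0,T]$ and converge uniformly to $x$. The inequality passes to the limit.
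\end{IEEEproof}

A {\it margin} is a function $\ell\in\mathcal P$ which is smooth on $(0,\infty)$ and satisfies $|\ell'|\le1/8$. For a margin, $\ell(s)\le s/8$ and
\begin{equation}\label{marg}
|s'-s|\le3\ell(s)\quad\Longrightarrow\quad\tfrac58\,\ell(s)\le\ell(s')\le2\,\ell(s).
\end{equation}

\begin{lemma}\label{lemmarg}
Given $c_i>0$, $i\in\mathbb Z$, there is a margin $\ell$ with $\ell\le c_i$ on $[2^i,2^{i+1}]$ for every $i$.
\end{lemma}
\begin{IEEEproof}
Take a smooth $\psi:\R\to[0,1]$, supported in $[1/2,4]$ and positive on $[1,2]$. Put $\ell(s)=\sum_i\tilde c_i\,\psi(2^{-i}s)$, where $3\tilde c_i=\min\{c_{i-1},c_i,c_{i+1},2^i/(8\max|\psi'|)\}$. On $[2^i,2^{i+1}]$ only the terms $i-1,i,i+1$ contribute, which gives both bounds.
\end{IEEEproof}

For comparison we recall the result of \cite{Pepe12}. It concerns an invariantly differentiable $V$ and a functional $M_a$ lying between a $\mathcal K_\infty$ function of $|\phi(0)|$ and one of $\nm{\phi}$. It assumes that, for some $\alpha_1,\alpha_2,\alpha_3\in\mathcal K_\infty$, some $p,r>0$ and all $\phi\in\CC$:
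\begin{itemize}
\item[P1)] $\alpha_1(|\phi(0)|)\le V(\phi)\le\alpha_2(M_a(\phi))$;
\item[P2)] $b(\phi)=0$ implies $a(\phi)\le0$;
\item[P3)] $a^2(\phi)+|b(\phi)|^4\ge\alpha_3^2(M_a(\phi))$;
\item[P4)] $0<|b(\phi)|\le r$ implies $a(\phi)\le p|b(\phi)|$.
\end{itemize}
The conclusion is that, for each $q>0$, a regular feedback achieves
\begin{equation}\label{pepe}
|x(t)|\le\beta_0(\nm{x_0},t)+\gamma_0\big(\sqrt{2/q}\,\nm{d_{[0,t)}}\big)+\gamma_0\big(\sqrt{2/q}\,(2p+r)\big),
\end{equation}
with $\beta_0\in\mathcal{KL}$ and $\gamma_0(s)=\alpha_1^{-1}\circ\alpha_2\circ\alpha_3^{-1}(s^2)$.

\section{Main Results}

Fix a positive definite, radially unbounded function $v:\R^n\to\R^+$ with locally Lipschitz gradient, for instance $v(\xi)=|\xi|^2$. Define
\begin{gather*}
y(\phi)=v(\phi(0)),\qquad S(\phi)=\max_{\tau\in[-\Delta,0]}v(\phi(\tau)),\\
a_v(\phi)=\nabla v(\phi(0))f(\phi),\qquad b_v(\phi)=\nabla v(\phi(0))g(\phi).
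\end{gather*}
The triple $(y,a_v,b_v)$ is admissible, and $S$ lies between two $\mathcal K_\infty$ functions of $\nm{\phi}$. The argument $\phi$ will often be omitted.

Given an admissible triple $(V,a,b)$, a sequence $(\phi_j)$ in $\CC$ is {\it critical} if $b(\phi_j)\to0$ and $S(\phi_j)\to s$ for some $s\in(0,\infty)$. It is a {\it peak} sequence if it is critical and also $y(\phi_j)\to s$.

\begin{hypothesis}\label{hyp}
There are an admissible triple $(V,a,b)$ and $\alpha_1,\alpha_2\in\mathcal K_\infty$ such that:
\begin{itemize}
\item[i)] $\alpha_1(|\phi(0)|)\le V(\phi)\le\alpha_2(\nm{\phi})$ for all $\phi\in\CC$;
\item[ii)] $\limsup_j a(\phi_j)<0$ for every peak sequence;
\item[iii)] one of the following holds:

(K) $\limsup_j a(\phi_j)\le0$ for every critical sequence (Krasovskii case);

(R) $(V,a,b)=(y,a_v,b_v)$ (Razumikhin case).
\end{itemize}
\end{hypothesis}

To measure the control effort needed near the origin, choose any $\eta_0\in\mathcal P$. Let $\mathcal R=\CC$ in case (K), and $\mathcal R=\{\phi: y\ge S-\eta_0(S)\}$ in case (R). Set
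\[
p^\star=\inf\{p\ge0:\ a\le p|b|\text{ at all }\phi\in\mathcal R\text{ in some neighborhood of }0\}\in[0,\infty].
\]
The {\it small control property} is the condition $p^\star=0$. We say that {\it bounded controls suffice near the origin} if $p^\star<\infty$.

\begin{remark}\label{remP}
Conditions P1--P4 imply Hypothesis \ref{hyp}, case (K), with $v=|\cdot|^2$ and $p^\star\le p$. Indeed, P1 gives (i). By P2 and P4, $a\le p|b|$ whenever $|b|\le r$. This gives (K) and, since $b(0)=0$, also $p^\star\le p$. Along a peak sequence $|\phi_j(0)|$ has a positive limit, so $\liminf_j|a(\phi_j)|>0$ by P3. Together with (K), this gives (ii).
\end{remark}

\begin{remark}
Suppose $a,b$ are continuous functions of finitely many values $\xi_0=\phi(0)$, $\xi_i=\phi(-\Delta_i)$. Then uniformity follows from compactness. Condition (K) holds if $a\le0$ whenever $b=0$. Condition (ii) holds if $a<0$ whenever $b=0$ and $v(\xi_0)=\max_i v(\xi_i)>0$.
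\end{remark}

We now construct the corrected functional. For each $i\in\mathbb Z$ there is $c_i>0$ such that $S\in[2^i,2^{i+1}]$, $y\ge S-c_i$ and $|b|\le c_i$ imply $a\le-c_i$. Otherwise, trying $c_i=1/j$ and extracting a subsequence, we would obtain a peak sequence violating (ii). By Lemma \ref{lemmarg} there is therefore a margin $\eta\le\eta_0$ such that, for $\phi\ne0$,
\begin{equation}\label{eta}
y\ge S-\eta(S),\quad|b|\le\eta(S)\quad\Longrightarrow\quad a\le-\eta(S).
\end{equation}
Fix any such margin and put $\ell=\eta/5$. Let $\chi$ be the smoothed positive part, equal to $(z+1)^2/4$ for $|z|\le1$ and to $z^+$ otherwise. Define
\begin{equation}\label{H}
H(\phi)=\max_{\tau\in[-\Delta,0]}\Big\{v(\phi(\tau))-\Big(2-\frac{\tau}{\Delta}\Big)\,\ell\big(v(\phi(\tau))\big)\Big\},\qquad\lambda=\frac{\ell(H)}{4\Delta}.
\end{equation}
For $\phi\ne0$ we have $H>0$, and we put
\begin{equation}\label{N}
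N=H+\ell(H)\,\chi\Big(\frac{y-H}{\ell(H)}\Big),\qquad\theta=\chi'\Big(\frac{y-H}{\ell(H)}\Big)\in[0,1].
\end{equation}
Let $N(0)=\theta(0)=0$. Thus $N$ is a smoothed maximum of the present value $y$ and a fading record $H$ of the past. Away from peak histories it decreases whatever the input is.

It remains to weight $V$ and $N$. Since $a_v,b_v$ are bounded on bounded sets, Lemma \ref{lemmarg} gives margins $\ell_0,\ell_1$ with
\begin{equation}\label{l0}
\ell_0(S)\,(|a_v|+|b_v|)\le\delta:=\tfrac12\,\eta(S)\min\{S,1\},\qquad
\ell_1(r)\le\min\Big\{\ell(r),\min_{[r/2,2r]}\ell_0\Big\}.
\end{equation}
Define $\nu$ by $\nu(0)=0$ and $\nu'(r)=\min\{1,\ell_1(r)+(r-2)^+\}$. In case (R) let $\mu\equiv0$. In case (K) let $\mu(0)=0$ and
\[
\mu'(r)=1+\int_r^{r+1}\max_{1\le s\le\kappa(t)}\frac1{\ell_0(s)}\,dt,\qquad
\kappa(t)=1+2\max_{|\xi|\le\alpha_1^{-1}(t)}v(\xi).
\]
Both $\mu'$ and $\nu'$ are locally Lipschitz on $\R^+$. Finally, set
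\begin{equation}\label{W}
\begin{aligned}
W&=\mu(V)+\nu(N),\\
A&=\mu'(V)\,a+\nu'(N)\,\big(\theta a_v-(1-\theta)\lambda\big),\\
B&=\mu'(V)\,b+\nu'(N)\,\theta\,b_v .
\end{aligned}
\end{equation}

\begin{theorem}\label{thW}
Under Hypothesis \ref{hyp}, the triple $(W,A,B)$ is admissible and:
\begin{itemize}
\item[1)] $\omega_1(\nm{\phi})\le W(\phi)\le\omega_2(\nm{\phi})$ on $\CC$, for some $\omega_1,\omega_2\in\mathcal K_\infty$;
\item[2)] for each shell there is $c>0$ such that, on that shell, $|B|\le c$ implies $A\le-c$;
\item[3)] for each real $p>2p^\star$, $A\le p|B|$ in a neighborhood of $0$.
\end{itemize}
\end{theorem}

Let $k$ be Sontag's formula for the corrected triple:
\[
\Sigma=\sqrt{A^2+|B|^4},\qquad k=-\frac{A+\Sigma}{|B|^2}\,B^T\ \text{ if }B\ne0,\qquad k=0\ \text{ if }B=0 .
\]
Given a gain $\gamma\in\mathcal K_\infty$ and an offset $\varepsilon\ge0$, define, for $s>0$,
\[
\rho(s)=\frac1s\int_s^{2s}\gamma^{-1}(\omega_1^{-1}(r))\,dr,\qquad
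\zeta_\varepsilon(s)=\min\Big\{1,\Big(\frac{2s}{\omega_1(\varepsilon)}-1\Big)^+\Big\},
\]
with the convention $\zeta_0\equiv1$. The feedback is given by $k_{\gamma,\varepsilon}(0)=0$ and, for $\phi\ne0$,
\begin{equation}\label{fb}
k_{\gamma,\varepsilon}=\zeta_\varepsilon(W)\left(k-\frac{2\rho^2(W)}{2\rho(W)|B|+\Sigma}\,B^T\right).
\end{equation}

\begin{theorem}\label{thmain}
Under Hypothesis \ref{hyp}, the map $k$ is locally Lipschitz in $\CC\setminus\{0\}$ and bounded on shells. Moreover, there is $\beta\in\mathcal{KL}$ such that the following hold for every $\gamma\in\mathcal K_\infty$.
\begin{itemize}
\item[1)] For every $\varepsilon>0$ the map $k_{\gamma,\varepsilon}$ is regular. For all $x_0$ and $d$, the solution of (\ref{sys}) with $u(t)=k_{\gamma,\varepsilon}(x_t)$ is defined on $\R^+$ and satisfies
\begin{equation}\label{est}
\nm{x_t}\le\max\big\{\beta(\nm{x_0},t),\ \gamma(\nm{d_{[0,t)}}),\ \varepsilon\big\},\qquad t\ge0 .
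\end{equation}
\item[2)] Let $p^\star=0$. Then $k_{\gamma,0}$ is continuous, bounded on bounded sets, and locally Lipschitz in $\CC\setminus\{0\}$. Every maximal solution of (\ref{sys}) with $u(t)=k_{\gamma,0}(x_t)$ is defined on $\R^+$ and satisfies (\ref{est}) with $\varepsilon=0$.
\item[3)] Let $p^\star<\infty$ and $\varepsilon>0$. Under the locally Lipschitz controller
\begin{equation}\label{ad}
u(t)=k_{\gamma,\varepsilon}(x_t)-\frac{q^2(t)\,B^T(x_t)}{q(t)|B(x_t)|+e^{-t}},\qquad\dot q(t)=|B(x_t)|,\quad q(0)=0,
\end{equation}
the solution is defined on $\R^+$ and satisfies (\ref{est}). If $d$ is essentially bounded, then $u$ and $q$ are bounded and $x(t)\to0$ as $t\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
By Remark \ref{remP}, points 1 and 3 hold under P1--P4. The choices $\gamma(s)=\gamma_0(\sqrt{2/q}\,s)$ and $\varepsilon=\gamma_0(\sqrt{2/q}\,(2p+r))$ give an estimate of the form (\ref{pepe}). Point 3 replaces convergence to a neighborhood by convergence to the origin, with no knowledge of the disturbance bound. On the other hand, (\ref{fb}) requires the margins in (\ref{eta}), (\ref{l0}) and a maximum over the stored history, and we do not claim that $\beta\le\beta_0$.
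\end{remark}

\begin{remark}
Hypothesis \ref{hyp} asks strictly less of a functional than P1--P4 do. Consider
\begin{align*}
\dot x_1(t)&=-x_1(t)+\tfrac45x_1(t-\Delta)+x_1(t)x_2^2(t),\\
\dot x_2(t)&=-x_2(t)+x_2^3(t)\,(u(t)+d(t)),
\end{align*}
with $V(\phi)=\frac12|\phi(0)|^2+\frac15\int_{-\Delta}^0\phi_1^2(\tau)\,d\tau$ and $v=|\cdot|^2$. Writing $\phi(0)=(\xi_1,\xi_2)$ and $\phi_1(-\Delta)=\xi_3$, we find
\[
a=-\tfrac15(2\xi_1-\xi_3)^2+(\xi_1^2-1)\xi_2^2,\qquad b=\xi_2^4 .
\]
Along a critical sequence $\xi_2\to0$, so (K) holds. Along a peak sequence also $\xi_1^2\to s$ and $\limsup\xi_3^2\le s$, so $\limsup a\le-s/5$. Since $a\le0$ for $\nm{\phi}\le1$, we have $p^\star=0$. Thus all of Theorem \ref{thmain} applies.

For $\xi_1=2$ and $\xi_3=4$, however, the derivative of $V$ with $d=0$ is $3\xi_2^2+\xi_2^4u$. Hence P3 and P4 fail, and Sontag's formula for $V$ is unbounded near nonzero histories. No locally bounded feedback even makes $V$ nonincreasing, so the criterion of \cite{MWCB} cannot be applied to $V$.
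\end{remark}

\begin{remark}
Point 2 is false if $p^\star=0$ is replaced by P1--P4. The scalar system $\dot x=x+|x|u$ satisfies P1--P4 with $V=\phi^2(0)/2$. If $F$ is any continuous feedback, one of the numbers $1\pm F(0)$ is at least $1$. Small solutions of the corresponding sign satisfy $\frac{d}{dt}|x|\ge|x|/2$ until they leave a fixed ball, so the origin is unstable.
\end{remark}

If a regular stabilizer is already available, the correction gives a redesign that is locally Lipschitz at the origin as well, from point-wise dissipation alone.

\begin{corollary}\label{cor}
Let $(V,a,b)$ be admissible and satisfy (i). Suppose that $a+bk_0\le-\alpha(|\phi(0)|)$ on $\CC$, for a regular $k_0:\CC\to\R^m$ and some $\alpha\in\mathcal P$. Then there are a regular $L:\CC\to\R^m$, $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that, for every $q>0$, the solutions of (\ref{sys}) with $u=k_0(x_t)-qL(x_t)$ are defined on $\R^+$ and satisfy
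\[
\nm{x_t}\le\max\big\{\beta(\nm{x_0},t),\ \gamma(\nm{d_{[0,t)}}/\sqrt q)\big\}.
\]
\end{corollary}

The last result shows that P4 cannot just be deleted. It also shows that Hypothesis \ref{hyp} cannot be restricted to constant sequences. For $n=2$, $m=1$, let $J$ be the rotation by $\pi/2$ and put
\[
o_j(\phi)=\max_{|\tau-\tau'|\le\Delta/j}|\phi(\tau)-\phi(\tau')|,\qquad
G(\phi)=\sum_{j=1}^\infty2^{-j}\min\{1,(2-o_j(\phi))^+\}.
\]

\begin{theorem}\label{thneg}
The maps $f,g$ of the system
\begin{equation}\label{bad}
\dot x(t)=|x(t)|^2x(t)+\big(G(x_t)x(t)+Jx(t)\big)u(t)
\end{equation}
are Lipschitz on bounded sets. The functional $V=|\phi(0)|^2/2$ satisfies P1--P3 and the small control property, and $b(\phi)\ne0$ whenever $\phi(0)\ne0$. Nevertheless, for every constant initial history of sufficiently large norm, no integrable input produces a solution on $[0,\Delta]$.
\end{theorem}

\section{Proofs}

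\subsection{Proof of Theorem \ref{thW}}

{\it Step 1: bounds.} For $y\in\R$ and $s>0$, put $z=(y-s)/\ell(s)$ and
\[
\Phi(y,s)=s+\ell(s)\chi(z),\qquad\Theta(y,s)=\chi'(z).
\]
Then $N=\Phi(y,H)$ and $\theta=\Theta(y,H)$. The function $\Phi$ is $C^1$. The identity $\chi-z\chi'=\chi'(1-\chi')$ gives
\begin{equation}\label{dPhi}
\partial_y\Phi=\Theta,\qquad\partial_s\Phi=(1-\Theta)(1+\ell'(s)\Theta)\ge\tfrac12(1-\Theta).
\end{equation}
So $\Phi$ is nondecreasing in both variables and has bounded gradient.

Let $\phi\ne0$. By (\ref{H}), $S-3\ell(S)\le H\le S$. Therefore
\begin{equation}\label{NS}
S/2\le H\le N\le\Phi(S,S)\le2S .
\end{equation}
Since $\nu\in\mathcal K_\infty$, point 1 follows from (\ref{NS}) and (i). If $\theta>0$, then $y>H-\ell(H)$, and $\ell(H)\le2\ell(S)$ by (\ref{marg}). Hence
\begin{equation}\label{peak}
\theta>0\quad\Longrightarrow\quad y\ge S-5\ell(S)=S-\eta(S)\ge S/2 .
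\end{equation}

{\it Step 2: regularity.} Fix $r>0$. We claim that the locally Lipschitz function $\nu'(\Phi)\Theta$ has essentially bounded gradient on the convex set $[0,r]\times(0,r]$. As $\nu'$ and $\Phi$ are Lipschitz, only the term $\nu'(\Phi)\nabla\Theta$ has to be bounded. It vanishes where $|z|>1$. Where $|z|<1$, we have $|\nabla\Theta|\le1/\ell(s)$ and $0\le\Phi-s\le\ell(s)$. By (\ref{marg}) the term is then at most $2\nu'(\Phi)/\ell(\Phi)$ in norm. This is bounded, because $\Phi\le2r$ and $\nu'\le\ell$ on $[0,2]$.

Thus $\Phi$ and $\nu'(\Phi)\Theta$ are Lipschitz on $[0,r]\times(0,r]$, and both tend to zero at $(0,0)$. The functionals $y$ and $H$ are Lipschitz on bounded subsets of $\CC$. Hence so are $N$, $\nu'(N)\theta$ and $\lambda$. By (\ref{W}), the maps $W,A,B$ are regular.

{\it Step 3: admissibility.} We show that, for $\phi\ne0$ and $w\in\R^n$,
\begin{equation}\label{DN}
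D^+N(\phi,w)\le\theta\,\nabla v(\phi(0))w-(1-\theta)\lambda .
\end{equation}
If $y>H+\ell(H)$, then $N=y$ near $\phi$ and $\theta=1$, so (\ref{DN}) holds.

Suppose $y\le H+\ell(H)$. The function $s\mapsto s-2\ell(s)$ is increasing, so (\ref{marg}) gives
\[
y-2\ell(y)\le H+\ell(H)-\tfrac54\ell(H)<H .
\]
Put $H_h=H(\phi_{h,w})$, so that $H_h\to H$ as $h\to0^+$. For the history $\phi_{h,w}$, the expression maximized in (\ref{H}) tends to $y-2\ell(y)$ uniformly in $\tau\in[-h,0]$. Hence, for small $h$, the maximum $H_h$ is attained at some $\tau_h\le-h$. With $s_h=v(\phi(\tau_h+h))$,
\[
H_h=s_h-\Big(2-\frac{\tau_h+h}{\Delta}\Big)\ell(s_h)-\frac h\Delta\,\ell(s_h)\le H-\frac h\Delta\,\ell(s_h)\le H-\frac{h}{2\Delta}\,\ell(H_h).
\]
The last step uses $|H_h-s_h|\le3\ell(s_h)$ and (\ref{marg}). By monotonicity of $\Phi$,
\[
N(\phi_{h,w})\le\Phi\Big(v(\phi(0)+hw),\ H-\frac{h}{2\Delta}\,\ell(H_h)\Big),
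\]
and (\ref{DN}) follows from (\ref{dPhi}).

At $\phi=0$ we have $\nu(N(\phi_{h,w}))\le2S(\phi_{h,w})=o(h)$, since $\nabla v(0)=0$. Also $\nu'(0)=0$. The chain rule for $\mu$ and $\nu$ now gives $D^+W(\phi,f+gu)\le A+Bu$ for all $\phi$ and $u$.

{\it Step 4: size of the correction in case (K).} If $\theta=0$, then
\begin{equation}\label{th0}
A=\mu'(V)a-\nu'(N)\lambda,\qquad B=\mu'(V)b .
\end{equation}
Let $\theta>0$. We claim that $\nu'(N)\le\mu'(V)\ell_0(S)$.

If $S\le1$, then $N\le2$ and $S\in[N/2,2N]$ by (\ref{NS}). So $\nu'(N)\le\ell_1(N)\le\ell_0(S)$, while $\mu'\ge1$. If $S>1$, then $S\le2y\le\kappa(V)$ by (\ref{peak}) and (i). Since $\kappa$ is nondecreasing, $\mu'(V)\ge1/\ell_0(S)$, while $\nu'\le1$. This proves the claim. By (\ref{l0}) we conclude that, when $\theta>0$,
\begin{equation}\label{th1}
A\le\mu'(V)(a+\delta),\qquad|B|\ge\mu'(V)(|b|-\delta),\qquad\delta\le\eta(S)/2 .
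\end{equation}

{\it Step 5: point 2.} Suppose point 2 fails. Then some shell contains a sequence along which $B\to0$ and $\liminf A\ge0$. We may assume $S\to s\in(0,\infty)$. By (\ref{NS}), $\nu'(N)$ and $\lambda$ are bounded away from zero along the sequence.

In case (K), we may assume that either $\theta=0$ for all terms or $\theta>0$ for all terms. In the first situation the sequence is critical by (\ref{th0}). Since $\mu'(V)$ is bounded, (K) and (\ref{th0}) give $\limsup A<0$. In the second, (\ref{th1}) gives $|b|\le|B|+\eta(S)/2\le\eta(S)$ eventually. By (\ref{peak}) and (\ref{eta}) we get $a\le-\eta(S)$, and so $A\le-\eta(S)/2$. Both conclusions contradict $\liminf A\ge0$.

In case (R), $A=\nu'(N)(\theta a-(1-\theta)\lambda)$ and $\theta b\to0$. We may assume $\theta\to\bar\theta$. If $\bar\theta=0$, then $\limsup A<0$ because $a$ is bounded. If $\bar\theta>0$, then $b\to0$, and (\ref{peak}), (\ref{eta}) give $A\le-\nu'(N)\theta\eta(S)$ eventually. Again both conclusions are contradictions.

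{\it Step 6: point 3.} Choose $p'$ with $p^\star<p'<p/2$. Consider a neighborhood of $0$ in which $2p'+S\le p$, and in which $a\le p'|b|$ at all points of $\mathcal R$.

In case (R), $\theta=0$ gives $A\le0$. If $\theta>0$, then $\phi\in\mathcal R$ by (\ref{peak}), so $A\le\nu'(N)\theta a\le p'|B|$.

In case (K), $\theta=0$ gives $A\le p'|B|$ by (\ref{th0}). If $\theta>0$ and $|b|\le\eta(S)$, then $A<0$ as in Step 5. If $\theta>0$ and $|b|>\eta(S)$, then $\delta\le\frac12|b|\min\{S,1\}$. In this case (\ref{th1}) gives $|B|\ge\mu'(V)|b|/2$ and
\[
A\le\mu'(V)|b|\,(p'+S/2)\le(2p'+S)|B|\le p|B| .
\]
This completes the proof. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thmain}}

{\it Step 1: regularity of the feedback.} Where $B\ne0$, $k$ is a smooth function of $(A,B)$. If $\phi\ne0$ and $B(\phi)=0$, then $A<0$ near $\phi$ by Theorem \ref{thW}. There $k=-|B|^2B^T/(\Sigma-A)$, which is again smooth in $(A,B)$. So $k$ is locally Lipschitz in $\CC\setminus\{0\}$, and on this set
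\begin{equation}\label{son}
A+Bk=-\Sigma,\qquad|k|\le\frac{2A^+}{|B|}+|B|\quad\text{when }B\ne0 .
\end{equation}
On a shell, with $c$ as in Theorem \ref{thW}, we obtain $|k|\le2|A|/c+|B|$ and $\Sigma\ge\min\{c,c^2\}$. In particular $k$ is bounded on shells. Each set $\{2^i\le W\le2^{i+1}\}$ lies in a shell, so Lemma \ref{lemmarg} gives a margin $\sigma$ with
\begin{equation}\label{sig}
\Sigma\ge2\sigma(W)\quad\text{on }\CC .
\end{equation}

The function $\rho$ is $C^1$ on $(0,\infty)$ and satisfies
\[
\gamma^{-1}(\omega_1^{-1}(s))\le\rho(s)\le\gamma^{-1}(\omega_1^{-1}(2s)).
\]
The second term in the bracket of (\ref{fb}) is locally Lipschitz in $\CC\setminus\{0\}$ and has norm at most $\rho(W)$. For $\varepsilon>0$, $k_{\gamma,\varepsilon}$ vanishes near $0$, and is therefore regular.

Since $W(0)=0$, we have $B(0)=0$. Suppose $p^\star<\infty$. By point 3 of Theorem \ref{thW} and (\ref{son}), for each $p>2p^\star$ we have $|k|\le2p+|B|$ near $0$. So $k$ is bounded on bounded sets. Also $A(0)\le0$, so $A+Bk=-\Sigma$ holds at $0$ too. If $p^\star=0$, then $k$ and $k_{\gamma,0}$ tend to zero as $\phi\to0$, which gives the regularity stated in point 2.

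{\it Step 2: points 1 and 2.} Let $Y(s,t)$ be the solution of $\dot Y=-\sigma(Y)$ with $Y(s,0)=s$. Since $\sigma$ is Lipschitz and positive definite, $Y\in\mathcal{KL}$. Put
\[
\beta(s,t)=\omega_1^{-1}\big(Y(\omega_2(s),t)\big).
\]
This function depends on neither $\gamma$ nor $\varepsilon$.

Let $x$ be any closed-loop solution on $[0,T]$. Put $D=\nm{d_{[0,T)}}$ and $\bar w=\omega_1(\max\{\gamma(D),\varepsilon\})$. Where $W>\bar w$, we have $\zeta_\varepsilon(W)=1$ and $\rho=\rho(W)\ge D$. There, for $|d|\le D$,
\begin{align}
A+B(k_{\gamma,\varepsilon}+d)&\le-\Sigma+\rho|B|-\frac{2\rho^2|B|^2}{2\rho|B|+\Sigma}\nonumber\\
&=-\Sigma+\frac{\rho|B|\,\Sigma}{2\rho|B|+\Sigma}\le-\frac\Sigma2\le-\sigma(W).\label{dec}
\end{align}
By Lemma \ref{lemint}, $W(x_t)$ is nonincreasing on every interval on which it exceeds $\bar w$. So if $W(x_T)>\bar w$, then $W(x_t)>\bar w$ on all of $[0,T]$. In that case Lemma \ref{lemint} and (\ref{dec}) bound the upper right Dini derivative of $W(x_t)$ by $-\sigma(W(x_t))$ at every $t\in[0,T)$. The comparison lemma then gives $W(x_T)\le Y(W(x_0),T)$. In either case (\ref{est}) holds at time $T$.

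If a maximal solution were defined only on a bounded interval $[0,T^*)$, then (\ref{est}) would bound $x$, and hence $\dot x$, on it. Then $x_t$ would converge in $\CC$ as $t\to T^*$, and the solution could be continued. So maximal solutions are defined on $\R^+$.

{\it Step 3: point 3.} We have $q\ge0$, and the additional term in (\ref{ad}) contributes a nonpositive amount to $Bu$. Hence Step 2 still gives (\ref{est}). On bounded intervals $x$ is bounded, and therefore so are $q$ and $u$, because $|u|\le|k_{\gamma,\varepsilon}|+q$. The solution is thus defined on $\R^+$.

Let $d$ be essentially bounded. Then $x$ is bounded by (\ref{est}). By Step 1 there is $M$ with $|k_{\gamma,\varepsilon}(x_t)-k(x_t)+d(t)|\le M$ almost everywhere. Consequently
\[
A+B(u+d)\le-\Sigma+M|B|-\frac{q^2|B|^2}{q|B|+e^{-t}}\le-\Sigma+(M-q)|B|+e^{-t}.
\]
Put $E(t)=W(x_t)+\frac12(q(t)-M)^2+e^{-t}$. Lemma \ref{lemint}, the equation $\dot q=|B|$ and (\ref{sig}) give
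\[
E(t_2)-E(t_1)\le-2\int_{t_1}^{t_2}\sigma(W(x_t))\,dt,\qquad 0\le t_1\le t_2 .
\]
So $E$ converges, and $q$ and $u$ are bounded. Being monotone, $q$ converges, and hence so does $W(x_t)$. Since $\sigma(W(x_t))$ is integrable on $\R^+$, the limit of $W(x_t)$ is zero. Therefore $\nm{x_t}\to0$. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{cor}}

Replace $f$ by $f+gk_0$ and $a$ by $a+bk_0$. Then Hypothesis \ref{hyp} holds in case (K) with $v=|\cdot|^2$. Choose the margin $\eta$ so that $\eta(s)\le\min\{\alpha(r):\sqrt{s/2}\le r\le\sqrt s\}$. Then (\ref{eta}) holds with no condition on $b$.

By (\ref{th0}), $A\le-\nu'(N)\lambda$ where $\theta=0$. By (\ref{peak}) and (\ref{th1}), $A\le-\eta(S)/2$ where $\theta>0$. Lemma \ref{lemmarg} thus gives a margin $\sigma$ with $A\le-2\sigma(W)$ on $\CC$.

Put $Q(s)=1+(s-1)^+/\sigma(s)$, with $Q(0)=1$, and $L=Q(W)B^T$. The map $L$ is regular. The function $Q\sigma$ is of class $\mathcal P$ and tends to infinity, so it dominates some $\omega_3\in\mathcal K_\infty$. Whenever $|d|^2\le4q\,\omega_3(W)$, Young's inequality gives
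\[
A+B(d-qL)\le-2\sigma(W)+\frac{|d|^2}{4qQ(W)}\le-\sigma(W).
\]
Step 2 of the previous proof, with this inequality in place of (\ref{dec}), gives the claim with $\gamma(s)=\omega_1^{-1}(\omega_3^{-1}(s^2/4))$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thneg}}

Each $o_j$ is Lipschitz with constant $2$, and hence so is $G$. Since $o_j(\phi)\to0$ as $j\to\infty$, we have $0<G\le1$. Also $G=1$ for $\nm{\phi}\le1/2$. Here $a=|\phi(0)|^4$ and $b=G(\phi)|\phi(0)|^2$. So P1--P3 hold with $M_a=|\phi(0)|$ and $\alpha_3(s)=s^4$, and $a\le\nm{\phi}^2|b|$ near $0$.

Take $x_0\equiv\xi$, where $c=|\xi|e^{-6\pi}$ satisfies $c>1$ and $2c^2\Delta>1$. Suppose that an integrable input $u$ produces a solution on $[0,\Delta]$. Along it, (\ref{bad}) is a linear equation with integrable coefficients, so $x(t)\ne0$. The polar angle of $x(t)$, measured from $\xi$, is $\vartheta(t)=\int_0^tu(s)\,ds$, and
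\begin{equation}\label{log}
\log|x(t)|=\log|\xi|+I(t)+\int_0^tG(x_s)u(s)\,ds,\qquad I(t)=\int_0^t|x(s)|^2ds .
\end{equation}
Since $x$ is constant on $[-\Delta,0]$, for $t\le\Delta$ the number $o_j(x_t)$ is the modulus of continuity of $x$ on $[0,t]$ at scale $\Delta/j$. Hence $t\mapsto G(x_t)$ is nonincreasing on $[0,\Delta]$.

Let $T\le\Delta$ be the largest time such that $|x|\ge1$ on $[0,T]$. Let $t_i$ be the first time at which $|\vartheta|=i\pi$, for the finitely many $i\ge0$ for which this happens in $[0,T]$. We claim that $G(x_{t_i})\le2^{-i}$.

This is clear for $i=0$. For $i\ge1$, by time $t_i$ the angle has passed in order through $0,\pi,\dots,i\pi$, or through their negatives. Two consecutive first passage times differ by at most $\Delta/i$. At those two times the vectors $x$ have opposite directions and norms at least $1$. So $o_j(x_{t_i})\ge2$ for all $j\le i$, which proves the claim.

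Let $t\in[t_i,t_{i+1}]$, or $t\in[t_i,T]$ if $i$ is the last index. By the second mean value theorem there is $t'\in[t_i,t]$ with
\[
\Big|\int_{t_i}^tG(x_s)u(s)\,ds\Big|=G(x_{t_i})\,|\vartheta(t')-\vartheta(t_i)|\le2^{-i}(2i+1)\pi .
\]
Since $\sum_{i\ge0}2^{-i}(2i+1)=6$, (\ref{log}) gives $|x(t)|\ge c\,e^{I(t)}>1$ on $[0,T]$. Therefore $T=\Delta$, and $\dot I\ge c^2e^{2I}$ on $[0,\Delta]$. Integration yields $e^{-2I(\Delta)}\le1-2c^2\Delta<0$, which is impossible. \hfill$\blacksquare$

\section{Conclusions}

Under Hypothesis \ref{hyp}, the singularities of Sontag's formula at nonzero histories are removed by adding a smoothed, fading maximum of the history to a rescaled control Lyapunov functional. Strict dissipation is then needed only at peak histories, and Krasovskii functionals and Razumikhin functions are treated by one construction. The input-to-state gain and a positive offset can be prescribed. The offset can be zero under the small control property, and an adaptive gain rejects bounded disturbances exactly when bounded controls suffice near the origin. Without uniformity on bounded sets, a control Lyapunov functional does not even guarantee that finite escape can be avoided.

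\begin{thebibliography}{99}

\bibitem{Artstein} Z. Artstein, ``Stabilization with relaxed controls,'' {\it Nonlinear Analysis}, Vol. 7, pp. 1163--1173, 1983.

\bibitem{CKPW} A. Chaillet, I. Karafyllis, P. Pepe, Y. Wang, ``Growth conditions for global exponential stability and exp-ISS of time-delay systems under point-wise dissipation,'' {\it Systems \& Control Letters}, Vol. 178, 2023.

\bibitem{CPMC} A. Chaillet, P. Pepe, P. Mason, Y. Chitour, ``Is a point-wise dissipation rate enough to show ISS for time-delay systems?'' {\it Proc. IFAC World Congress}, 2017.

\bibitem{CL81} M. Corless, G. Leitmann, ``Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems,'' {\it IEEE Transactions on Automatic Control}, Vol. 26, pp. 1139--1144, 1981.

\bibitem{CL83} M. Corless, G. Leitmann, ``Adaptive control of systems containing uncertain functions and unknown functions with uncertain bounds,'' {\it Journal of Optimization Theory and Applications}, Vol. 41, pp. 155--168, 1983.

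\bibitem{DIP} V. De Iuliis, P. Pepe, ``A candidate counterexample to a conjecture on ISS for time-delay systems,'' arXiv:2609.22491, 2026.

\bibitem{DiF} M. Di Ferdinando, S. Di Gennaro, A. Borri, G. Pola, P. Pepe, ``On the robustification of digital event-based stabilizers for nonlinear time-delay systems,'' {\it Nonlinear Analysis: Hybrid Systems}, Vol. 52, 101463, 2024.

\bibitem{Hale} J.K. Hale, S.M. Verduyn Lunel, {\it Introduction to Functional Differential Equations}, Springer, 1993.

\bibitem{Jankovic} M. Jankovic, ``Control Lyapunov-Razumikhin functions and robust stabilization of time delay systems,'' {\it IEEE Transactions on Automatic Control}, Vol. 46, pp. 1048--1060, 2001.

\bibitem{KJ} I. Karafyllis, Z.-P. Jiang, ``Necessary and sufficient Lyapunov-like conditions for robust nonlinear stabilization,'' {\it ESAIM: Control, Optimisation and Calculus of Variations}, Vol. 16, pp. 887--928, 2010.

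\bibitem{KJbook} I. Karafyllis, Z.-P. Jiang, {\it Stability and Stabilization of Nonlinear Systems}, Springer, 2011.

\bibitem{LCK} E. Loko, A. Chaillet, I. Karafyllis, ``Building coercive Lyapunov--Krasovskii functionals based on Razumikhin and Halanay approaches,'' {\it International Journal of Robust and Nonlinear Control}, Vol. 34, 2024.

\bibitem{MWCB} A. Mironchenko, F. Wirth, A. Chaillet, L. Brivadis, ``A superposition approach for the ISS Lyapunov-Krasovskii theorem with pointwise dissipation,'' arXiv:2603.15346, 2026.

\bibitem{Pepe09} P. Pepe, ``Input-to-state stabilization of stabilizable, time-delay, control affine, nonlinear systems,'' {\it IEEE Transactions on Automatic Control}, Vol. 54, pp. 1688--1693, 2009.

\bibitem{Pepe12} P. Pepe, ``On Sontag's formula for the input-to-state practical stabilization of retarded control-affine systems,'' arXiv:1206.4240, 2012; extended version in {\it Systems \& Control Letters}, Vol. 62, 2013.

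\bibitem{Pepe16} P. Pepe, ``Stabilization of retarded systems of neutral type by control Lyapunov--Krasovskii functionals,'' {\it Systems \& Control Letters}, Vol. 94, 2016.

\bibitem{Ren} W. Ren, R.M. Jungers, D.V. Dimarogonas, ``Razumikhin and Krasovskii approaches for safe stabilization,'' arXiv:2204.12106, 2022.

\bibitem{SontagISS} E.D. Sontag, ``Smooth stabilization implies coprime factorization,'' {\it IEEE Transactions on Automatic Control}, Vol. 34, pp. 435--443, 1989.

\bibitem{SontagU} E.D. Sontag, ``A `universal' construction of Artstein's theorem on nonlinear stabilization,'' {\it Systems \& Control Letters}, Vol. 13, pp. 117--123, 1989.

\bibitem{Zhou} J. Zhou, ``Viscosity solutions to first order path-dependent HJB equations,'' arXiv preprint, 2020.

\end{thebibliography}
\end{document}
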